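# The Implicit Regularizer of Heavy Ball Momentum in Min-Max Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In minimization, heavy ball (HB) momentum descends a modified loss that penalizes the squared gradient norm. A min-max game has no single loss to modify, and its trajectories often never converge. Feng et al. (2025) argued, from heuristics and experiments, that smaller momentum and alternating updates nevertheless lead to smaller gradients when the players' interaction dominates. We prove this thesis for two classes of games and refute it in general.

For bilinearly coupled games with arbitrary nonconvex private losses, in any dimension, we show that HB descends a hidden loss in the limit of dominant interaction. This loss is an orbit average of the private losses plus a multiple of the squared gradient norm. For simultaneous updates, the multiple is the one known from minimization with its sign reversed. With noisy gradients, the long-run law of the iterates is the Gibbs measure of the hidden loss. With exact gradients, all limit sets, including limit cycles, approach its critical set. The same holds for every interaction-dominated game with one variable per player. With two variables per player and nonlinear coupling, the long-run squared gradient norm can be any smooth positive function of the momentum.

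## 1. Introduction

Discrete steps regularize. In minimizing a loss $E$, heavy ball with step size $h$ and momentum $\beta$ follows, up to a change of time, the gradient flow of

$$E+\frac{h(1+\beta)}{4(1-\beta)^2}\,|\nabla E|^2 \tag{1}$$

(Barrett & Dherin, 2021; Ghosh et al., 2023). This formula explains why larger momentum favors regions of small slope.

Feng et al. (2025) observed the opposite in min-max games, both on limit cycles and in GAN training. They stated their observation as a *thesis*: when interaction dominates, smaller momentum lowers the slope $|\nabla_xf|^2+|\nabla_yf|^2$ along trajectories, and alternation lowers it further. Their argument compares terms in a differential equation that approximates the algorithm on finite time intervals. It yields no analogue of (1), and it does not control long-run averages. They left open both a general theory of the effect and the role of gradient noise. This leads to our question:

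*Is there a function that heavy ball minimizes in a min-max game, and does smaller momentum really lower the long-run slope?*

### 1.1 Summary of Contributions

We study payoffs $f=x^\top Ay+\alpha g(x,y)$ as $\alpha\to0$, with step size proportional to $\alpha$. All long-run results concern the discrete algorithm over an infinite horizon.

- **A Hidden Loss.** Suppose $g=g_1(x)-g_2(y)$, with no convexity assumed. Let $\bar\Phi$ be the average of $g_1+g_2$ over the orbits of the bilinear game. To leading order, the analogue of (1) is
$$\alpha\bar\Phi-\frac{h(1+\beta)}{4(1-\beta)^2}|\nabla f|^2\quad\text{(simultaneous)},\qquad \alpha\bar\Phi-\frac{h\beta}{2(1-\beta)^2}|\nabla f|^2\quad\text{(alternating)}.$$
The matrix $A$ may be rectangular, singular or resonant.

- **Long-Run Behavior.** With noise, the iterates approach the Gibbs measure of this loss (Theorem 4.1). The thesis then holds from every initialization, with an exact formula for the response of the slope to momentum (Corollary 4.2). Without noise, all limit sets approach the critical set of the loss, and the thesis holds along each branch of local minima (Theorem 4.3). For planar games it holds for arbitrary $g$ (Theorem 4.4). We also obtain a momentum threshold for global convergence that is sharp in the plane (Theorem 4.5).

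- **Failure in General.** With two variables per player, every smooth positive dependence of the long-run slope on momentum occurs, however strongly interaction dominates (Theorem 5.1). Smaller momentum and alternation can both increase the slope.

### 1.2 Related Works

**Momentum and Implicit Regularization in Games.** Gidel et al. (2019) showed that alternation with negative momentum solves bilinear games. Shugart et al. (2026) extended this to smooth convex-concave games. Rosca et al. (2021) derived modified equations for descent-ascent. Feng et al. (2025) added momentum, and Feng et al. (2026) treated Adam. The regularization claims in the last two papers are qualitative. We know of no earlier proof or disproof of the thesis.

**Nonconvex-Nonconcave Dynamics.** Hsieh et al. (2021) showed that nearly bilinear planar games can trap many algorithms in spurious cycles. Grimmer et al. (2020) related such cycles to Hopf bifurcations. Wang & Chizat (2023) analyzed dominant interaction near an equilibrium. Compagnoni et al. (2024) derived finite-horizon SDE models and solved them on quadratic games. For long-run distributions in minimization, see Azizian et al. (2024). Our results identify the long-run law for a class of nonconvex-nonconcave games of arbitrary dimension.

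**Averaging.** Our tool is classical averaging (Bogoliubov & Mitropolsky, 1961; Khasminskii, 1968). The closest result is that of Huang & Kuksin (2023), who average SDE perturbations of linear rotations and use mixing to obtain uniformity in time. We follow that plan for a discrete algorithm with memory, where the discretization itself produces the regularizer. The use of Sard's theorem follows Benaïm (1999). The planar comparison is in the spirit of Duff (1953), and the counterexample is in the spirit of Smale (1976).

### 1.3 Organization

Section 2 fixes the setting, and Section 3 gives the continuous-time model and the hidden loss. Section 4 states the regularization results and Section 5 the counterexample. Proofs are in the appendices.

## 2. Preliminaries

**Min-Max Games.** We consider

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} f(x,y)=x^\top Ay+\alpha\,g(x,y),$$

where $A\ne0$ and $g$ is $C^\infty$ with bounded Hessian. To first order in $\alpha$, this is the general form of dominant interaction. Indeed, a payoff whose diagonal Hessian blocks vanish is affine in each player, and translating an equilibrium to the origin leaves $x^\top Ay$ plus a constant. Put $z=(x,y)$ and

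$$\mathcal A=\begin{bmatrix}0&-A\\A^\top&0\end{bmatrix},\qquad G=(\nabla_xg,-\nabla_yg),\qquad S(z)=|\mathcal Az|^2 .$$

The descent-ascent field is $\mathcal Az-\alpha G(z)$. Hence the slope is $|\nabla f(z)|^2=S(z)+O(\alpha(1+|z|^2))$.

**Heavy Ball Momentum.** For $\beta\in(-1,1)$, the updates are

$$\begin{aligned}x_{k+1}&=x_k-h\nabla_xf(x_k,y_k)+\beta(x_k-x_{k-1})+h\xi_k^x,\\ y_{k+1}&=y_k+h\nabla_yf(x_{k+a},y_k)+\beta(y_k-y_{k-1})+h\xi^y_k.\end{aligned}\tag{HB}$$

Here $a=0$ gives simultaneous updates, $a=1$ gives alternating updates, and $\xi_k=(\xi_k^x,\xi_k^y)$ is gradient noise. Unless stated otherwise, $z_{-1}=z_0$.

**Step Sizes.** The effective step size is $\eta=h/(1-\beta)$. We fix $s>0$ and let $\alpha\to0$ with

$$\eta=s\alpha .$$

This is the scale of the local stability threshold of Feng et al. (2025, Theorem 4.6), at which momentum competes with curvature.

**Orbit Averages.** Let $\mathbb T$ be the closure of $\{e^{t\mathcal A}:t\in\mathbb R\}$. It is a compact abelian group of orthogonal matrices, with Haar probability measure $dR$. Define

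$$\bar G(z)=\int_{\mathbb T}R^{-1}G(Rz)\,dR,\qquad \bar\Phi(z)=\int_0^1\langle\bar G(tz),z\rangle\,dt .$$

The field $\bar G$ is smooth and Lipschitz, and $\bar G(Rz)=R\bar G(z)$ for $R\in\mathbb T$. The functions $\bar\Phi$ and $S$ are $\mathbb T$-invariant.

**Noise.** The $\xi_k$ are i.i.d. and centered, with a fixed law that has finite fourth moment. We assume

$$\int_{\mathbb T}R\,\mathrm{Cov}(\xi_0)R^\top dR=\sigma^2I .$$

This holds for isotropic noise, and it holds for every covariance when $n=m=1$. The case $\sigma=0$ means exact gradients.

**Long-Run Behavior of Diffusions.** We use the following standard facts.

**Proposition 2.1** (Mattingly et al., 2002; Echeverría, 1982). *Let $B$ be smooth and Lipschitz, with $\langle B(u),u\rangle\le C-c|u|^2$ for some $c>0$. For $T>0$, the diffusion $du=B(u)\,dt+\sqrt{2T}\,dW$ has a unique invariant law $\pi$, which has a density. There are $C',c'>0$ such that*
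$$|\mathbb E\varphi(u(t))-\pi(\varphi)|\le C'e^{-c't}(1+|u(0)|^2)$$
*for every starting point and every measurable $\varphi$ with $|\varphi(u)|\le1+|u|^2$. A smooth probability density $\varrho$ with $\operatorname{div}(\varrho B)=T\Delta\varrho$ is the density of $\pi$.*

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $W_2$ for the Wasserstein distance. We also put

$$\delta=\eta\alpha,\qquad p_k=(z_k-z_{k-1})/\eta,\qquad N_k=1+\|z_k\|+\|p_k\|.$$

## 3. Continuous-Time Model

Define

$$\tau=\frac{1+\beta}{1-\beta}-a,\qquad \lambda=-\frac{s\tau}{4},\qquad T=\frac{s\sigma^2}{2}.$$

Thus $\alpha\lambda=-h(1+\beta)/(4(1-\beta)^2)$ for simultaneous updates, and $\alpha\lambda=-h\beta/(2(1-\beta)^2)$ for alternating updates. **Lowering $\beta$ increases $\lambda$, and so does alternation**, whether $h$ or $\eta$ is held fixed. The thesis therefore predicts that the long-run slope decreases in $\lambda$.

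Our model is

$$du=-\big(\bar G(u)+\lambda\nabla S(u)\big)\,dt+\sqrt{2T}\,dW.\tag{Averaged HB}$$

In a rotating frame, it tracks the algorithm for a number of steps of order $h^{-2}$. This is how long momentum takes to have an effect of order one.

**Theorem 3.1.** *Fix $t_*>0$. There is a function $\varepsilon(\alpha)\to0$ with the following property. For any square-integrable $(z_{-1},z_0)$ independent of the noise, (HB) can be coupled with the solution of (Averaged HB) started at $u(0)=z_0$ so that*
$$\max_{k\le t_*/\delta}\big\|z_k-e^{k\eta\mathcal A}u(k\delta)\big\|\le\varepsilon(\alpha)N_0 .$$

The proof is in Appendix A. Next we single out the games for which this model descends a loss.

**Assumption 3.2** (Structure). Either $g(x,y)=g_1(x)-g_2(y)$, or $n=m=1$.

**Proposition 3.3** (Hidden loss). *Let*
$$\mathcal L_\lambda=\bar\Phi+\lambda S .$$
*Under Assumption 3.2, the drift of (Averaged HB) is $-\nabla\mathcal L_\lambda-\Omega$, where $\operatorname{div}\Omega=0$ and $\langle\Omega,\nabla\mathcal L_\lambda\rangle=\langle\Omega,z\rangle=0$. In the first case of the assumption, $\Omega=0$, and $\bar\Phi$ is the orbit average of $g_1(x)+g_2(y)$ up to a constant.*

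*Proof.* Put $\Omega=\bar G-\nabla\bar\Phi$. In the first case, $G=\nabla\Phi$ with $\Phi=g_1+g_2$. Since each $R$ is orthogonal, $\bar G=\nabla\int\Phi(Rz)\,dR$, and the claims follow.

In the second case, $\mathbb T=SO(2)$. The definition of $\bar\Phi$ gives $\langle\nabla\bar\Phi,z\rangle=\langle\bar G,z\rangle$. So $\Omega$ is tangent to circles and commutes with rotations. It is therefore divergence-free and orthogonal to the gradient of every radial function. ∎

For infinite horizons we need the averaged dynamics to be confined.

**Assumption 3.4** (Confinement). For some $c,C>0$ and all $z$,
$$\langle\bar G(z),z\rangle+2\lambda S(z)\ge c|z|^2-C.$$

If this holds for one $\lambda$, it holds for all larger $\lambda$. It is automatic for alternating updates with $\beta<0$ when $A$ is invertible and $\nabla g$ grows sublinearly.

## 4. Implicit Gradient Regularization

### 4.1 Stochastic Gradients

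**Theorem 4.1** (Gibbs law). *Let $\sigma>0$, let Assumption 3.4 hold, and let $\pi$ be the invariant law of (Averaged HB). Then*
$$\lim_{\alpha\to0}\ \sup_{z_0}\ \limsup_{k\to\infty}\ W_2(\mathrm{Law}(z_k),\pi)=0 .$$
*In the same sense, $\mathbb E|\nabla f(z_k)|^2$ tends to $\pi(S)$. Under Assumption 3.2,*
$$\pi(dz)\ \propto\ e^{-\mathcal L_\lambda(z)/T}\,dz=\exp\Big(-\frac{2\bar\Phi(z)}{s\sigma^2}+\frac{\tau\,S(z)}{2\sigma^2}\Big)dz. \tag{2}$$

At a fixed effective step size, momentum and alternation thus have a single long-run effect: they tilt the law exponentially by the slope. Holding $\eta$ fixed is the normalization used in Adam, and it keeps the temperature $T$ constant.

**Corollary 4.2** (The thesis). *Let $\sigma>0$ and let Assumptions 3.2 and 3.4 hold. At fixed $s$,*
$$\frac{d}{d\tau}\,\pi(S)=\frac{\mathrm{Var}_\pi(S)}{2\sigma^2}>0 .$$
*Let $z_k$ and $z_k'$ be generated by two such algorithms with the same $\eta$ and with $\tau<\tau'$. For all small $\alpha$ and all initial points,*
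$$\limsup_{k\to\infty}\mathbb E|\nabla f(z_k)|^2<\liminf_{k\to\infty}\mathbb E|\nabla f(z'_k)|^2 .$$

The same inequality follows for the expected cumulative average slope, the statistic that Feng et al. (2025) track in GAN training. Formula (2) also says which attractor weak noise selects: as $\sigma\to0$, the law $\pi$ concentrates on the global minimizers of $\mathcal L_\lambda$. Both results are proved in Appendix B.

### 4.2 Exact Gradients

Throughout this subsection $\sigma=0$. We say that the slope *settles at* $S_*$ if

$$\lim_{\alpha\to0}\limsup_{k\to\infty}\big|\,|\nabla f(z_k)|^2-S_*\big|=0 .$$

The critical set $\operatorname{Crit}\mathcal L_\lambda$ is a union of orbits $\mathbb Tz$. Each orbit is a point, a circle or a torus.

**Theorem 4.3.** *Let Assumptions 3.2 and 3.4 hold.*

1. *All limit sets approach the critical set:*
$$\lim_{\alpha\to0}\ \sup_{z_0}\ \limsup_{k\to\infty}\ \operatorname{dist}(z_k,\operatorname{Crit}\mathcal L_\lambda)=0 .$$
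2. *Let $z_*$ be a local minimizer of $\mathcal L_\lambda$ whose orbit is isolated in the critical set. This orbit is asymptotically stable for (Averaged HB). For every $z_0$ in its basin, $\lim_{\alpha\to0}\limsup_k\operatorname{dist}(z_k,\mathbb Tz_*)=0$, and the slope settles at $S(z_*)$.*
3. *Along any $C^1$ curve $z(\lambda)$ of local minimizers of $\mathcal L_\lambda$,*
$$\frac{d}{d\lambda}S(z(\lambda))=-z'(\lambda)^\top\nabla^2\mathcal L_\lambda(z(\lambda))\,z'(\lambda).$$
*This is strictly negative unless $S(z(\lambda))=0$.*

Part 3 follows one attractor as the momentum changes. In higher dimensions, a fixed initial point may move to a different basin when the momentum changes. In the plane, this cannot reverse the comparison.

**Theorem 4.4** (Planar games). *Let $n=m=1$, with $g$ arbitrary. Run two algorithms with coefficients $\lambda>\lambda'$, both satisfying Assumption 3.4, from the same $z_0\neq0$. Their iterates $z_k$ and $z_k'$ satisfy*
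$$\limsup_{\alpha\to0}\limsup_{k\to\infty}|\nabla f(z_k)|^2\le\liminf_{\alpha\to0}\liminf_{k\to\infty}|\nabla f(z'_k)|^2 .$$

Enough regularization removes all cycles, even without Assumption 3.2.

**Theorem 4.5** (Global convergence). *Let $A$ be invertible, and put*
$$\lambda_*=\sup_{z\ne0}\frac{-\langle\bar G(z),z\rangle}{2S(z)} .$$
*This number is finite. If $\lambda>\lambda_*$ and $\alpha$ is small, (HB) converges linearly from every initial point to the unique stationary point of $f$. If $n=m=1$, $\lambda<\lambda_*$ and Assumption 3.4 holds, then for small $\alpha$ it fails to converge from some initial points.*

These three theorems are proved in Appendix C.

**Example 4.6.** Take $f=xy+\alpha(\phi(x)-\phi(y))$ with $\phi(t)=t^2/2-t^4/2+t^6/6$, the private loss in the limit-cycle experiment of Feng et al. (2025). Cap $\phi''$ smoothly at a large constant. With $r=|z|$, in the region unaffected by the cap,

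$$\mathcal L_\lambda=\big(\tfrac12+\lambda\big)r^2-\tfrac38r^4+\tfrac5{48}r^6 .$$

For $\lambda<-1/20$ there is an attracting circle, with slope $\big(6+2\sqrt{-1-20\lambda}\big)/5$. There are four regimes.

| Range of $\lambda$ | Exact gradients | Weak noise selects |
|---|---|---|
| $\lambda>-1/20$ | global convergence | equilibrium |
| $-13/80<\lambda<-1/20$ | equilibrium and cycle both attract | equilibrium |
| $-1/2<\lambda<-13/80$ | equilibrium and cycle both attract | cycle |
| $\lambda<-1/2$ | only the cycle attracts | cycle |

Local analysis at the equilibrium detects only the threshold $-1/2$.

## 5. Failure of the Thesis in General Games

Assumption 3.2 first becomes restrictive when a player has more than one variable. With two variables each, dominant interaction places no constraint on how the slope depends on momentum.

**Theorem 5.1.** *Let $n=m=2$ and $A=\operatorname{diag}(1,\sqrt2)$. Let $J$ be a compact interval and let $F:J\to(0,\infty)$ be smooth. There is a smooth $g$ with bounded Hessian such that, for every algorithm (HB) with $\lambda\in J$, Assumption 3.4 holds and:*

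1. *With exact gradients, the slope settles at $F(\lambda)$ from Lebesgue-almost every $z_0$.*
2. *With noise, the long-run slope $\pi(S)$ of Theorem 4.1 tends to $F(\lambda)$ as $\sigma\to0$.*

For increasing $F$, both smaller momentum and alternation raise the slope. Yet the diagonal Hessian blocks of these games are $O(\alpha)$ everywhere, while the interaction block stays invertible. They therefore satisfy the hypothesis of the thesis (Feng et al., 2025, Assumption 4.4) at every point.

In the construction, momentum damps the two rotation frequencies at different rates. The ratio of the two amplitudes therefore records $\lambda$. A non-gradient coupling uses this ratio to set the total amplitude. Details are in Appendix D.

## 6. Conclusions and Future Directions

When interaction dominates and the coupling is bilinear, heavy ball minimizes an explicit regularized loss. That loss locates the attractors, determines the long-run law, and proves the thesis of Feng et al. (2025). Dominant interaction alone does not imply the thesis.

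The results are asymptotic in $\alpha$ and come without a rate. The noise is additive and isotropic after averaging. It would be useful to treat state-dependent minibatch noise. Theorem 5.1 also shows that an explanation of the GAN experiments must use some further property of those games, and identifying it remains open.

## A. Proof of Theorem 3.1

Constants may depend on $A,g,\beta,s,t_*$ and the noise law. They do not depend on $\alpha$ or the initial state. Note that $\delta=\eta^2/s$, so all indices below are $O(\eta^{-2})$.

**Step 1: Expansion.** Write (HB) as

$$p_{k+1}=\beta p_k+(1-\beta)(v_k+\xi_k),\qquad z_{k+1}=z_k+\eta p_{k+1},$$

where $v_k=(-\nabla_xf(x_k,y_k),\nabla_yf(x_{k+a},y_k))$. Put $b=\beta/(1-\beta)$ and use the standard variable $w_k=z_k+\eta bp_k$ (Ghadimi et al., 2015). Then

$$w_{k+1}=w_k+\eta(v_k+\xi_k).$$

Let $Z_k=1+|w_k|+|p_k|+|p_{k+1}|$ and $\mathcal A_-=\begin{bmatrix}0&0\\A^\top&0\end{bmatrix}$. Since $G$ is Lipschitz,

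$$v_k=\mathcal Aw_k+\eta\,(a\mathcal A_-p_{k+1}-b\mathcal Ap_k)-\alpha G(w_k)+O(\eta^2Z_k).$$

Put $R_k=e^{k\eta\mathcal A}$ and $U_k=R_k^{-1}w_k$. Expanding $e^{\eta\mathcal A}$ to second order gives

$$U_{k+1}-U_k=\eta R_{k+1}^{-1}\xi_k+\eta^2R_k^{-1}\Big[a\mathcal A_-p_{k+1}-b\mathcal Ap_k-\tfrac12\mathcal A^2w_k-\tfrac1sG(w_k)\Big]+O(\eta^3Z_k). \tag{3}$$

We also have

$$p_{k+1}=\beta p_k+(1-\beta)(\mathcal Aw_k+\xi_k)+O(\eta Z_k). \tag{4}$$

**Step 2: A priori bounds.** For small $\eta$, (4) gives
$$\|p_{k+1}\|\le\tfrac{1+|\beta|}2\|p_k\|+C(1+\|w_k\|).$$
Hence $\|Z_k\|\le C(N_0+\max_{j\le k}\|w_j\|)$.

Let $M_k=\eta\sum_{j<k}R_{j+1}^{-1}\xi_j$. By independence, $\|M_k-M_j\|\le C\eta\sqrt{k-j}$ for $j\le k$. Summing (3) gives
$$\|w_k\|=\|U_k\|\le CN_0+C\eta^2\sum_{j<k}\|Z_j\|.$$
Gronwall's inequality, followed by a second use of (3), yields

$$\|Z_k\|\le CN_0,\qquad\|U_k-U_j\|\le CN_0\,\eta\sqrt{k-j}. \tag{5}$$

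From here on, error terms are measured in $\|\cdot\|$.

**Step 3: Removing the velocity.** Put $e_k=p_k-\mathcal Aw_k$. Since $|w_{k+1}-w_k|\le C\eta Z_k$, equation (4) gives $e_{k+1}=\beta e_k+(1-\beta)\xi_k+O(\eta N_0)$. Therefore

$$e_k=\beta^ke_0+(1-\beta)\sum_{j<k}\beta^{k-1-j}\xi_j+O(\eta N_0). \tag{6}$$

Let $Q_j$ be uniformly bounded deterministic matrices. In $\sum_{j\le k}Q_je_j$, each $\xi_i$ from (6) has a bounded deterministic coefficient. So this sum is $O(N_0(1+\sqrt k+k\eta))=O(N_0/\eta)$.

When summing (3), we may thus replace both $p_j$ and $p_{j+1}$ by $\mathcal Aw_j$ at a total cost of $O(\eta N_0)$. This gives

$$U_k=U_0+M_k+\delta\sum_{j<k}R_j^{-1}B(R_jU_j)+O(\eta N_0), \tag{7}$$

where
$$B(w)=s\big(a\mathcal A_-\mathcal A-(b+\tfrac12)\mathcal A^2\big)w-G(w).$$

**Step 4: Averaging.** Let $\bar B(u)=\int R^{-1}B(Ru)\,dR$. The functions $R\mapsto R^{-1}B(Ru)/(1+|u|)$ on $\mathbb T$ are bounded and Lipschitz, uniformly in $u$. The curve $e^{t\mathcal A}$ equidistributes in $\mathbb T$ by the Kronecker–Weyl theorem. By Arzelà–Ascoli, there is $\omega(\ell)\to0$ as $\ell\to\infty$ such that

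$$\Big|\frac1\ell\int_{t_0}^{t_0+\ell}e^{-t\mathcal A}B(e^{t\mathcal A}u)\,dt-\bar B(u)\Big|\le\omega(\ell)(1+|u|)$$

for all $u$ and $t_0=0$. Other values of $t_0$ follow on replacing $u$ by $e^{t_0\mathcal A}u$.

Cut the sum in (7) into blocks of $\lceil\eta^{-3/2}\rceil$ steps. By (5), $U_j$ varies by $O(\eta^{1/4}N_0)$ within a block. With $U_j$ frozen, the block average is a Riemann sum of mesh $\eta$ for the integral above, with $\ell\ge\eta^{-1/2}$. An incomplete last block contributes $O(\eta^{1/2}N_0)$. Hence

$$U_k=U_0+M_k+\delta\sum_{j<k}\bar B(U_j)+o(1)N_0. \tag{8}$$

To compute $\bar B$, let $D=\operatorname{diag}(-I_n,I_m)$. Then $\mathcal A_-\mathcal A=\frac12\mathcal A^2(I+D)$ and $D\mathcal A=-\mathcal AD$. The matrix
$$e^{-t\mathcal A}\mathcal A^2De^{t\mathcal A}=\mathcal A^2e^{-2t\mathcal A}D$$
is the derivative of a bounded function, so its average is zero. Since $\tau=1+2b-a$ and $\nabla S(u)=-2\mathcal A^2u$,

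$$\bar B(u)=-\tfrac{s\tau}2\mathcal A^2u-\bar G(u)=-\lambda\nabla S(u)-\bar G(u).$$

**Step 5: The noise.** The increments of $M$ are independent. By equidistribution, the covariance of $M_{\lfloor t/\delta\rfloor}$ tends to $s\sigma^2tI=2TtI$. The fourth moment gives the Lindeberg condition, so $M_{\lfloor t/\delta\rfloor}$ converges in law, as a process, to $\sqrt{2T}W(t)$.

Doob's inequality bounds $\mathbb E\max_k|M_k|^4$ uniformly in $\alpha$. By Skorokhod's representation and uniform integrability, there is a coupling, independent of the initial state, with
$$\max_k\|M_k-\sqrt{2T}W(k\delta)\|\to0 .$$

The solution of (Averaged HB) satisfies
$$u(k\delta)=z_0+\sqrt{2T}W(k\delta)+\delta\sum_{j<k}\bar B(u(j\delta))+O(\sqrt\delta N_0).$$
Subtract this from (8) and apply Gronwall's inequality. Since $z_k=R_kU_k+O(\eta N_0)$, the theorem follows. ∎

We record three consequences of the proof. For a horizon $t_*$, put $K=2\lfloor t_*/(2\delta)\rfloor$.

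**Lemma A.1.** *In the setting of Theorem 3.1:*

1. *$N_k\le CN_0$ for $k\le K$.*
2. *$N_K\le C_0(1+\|z_K\|)+o(1)N_0$, where $C_0$ does not depend on $t_*$.*
3. *If $\sigma=0$ and $G(0)=0$, these bounds and Theorem 3.1 hold with the summand $1$ deleted, both in part 2 and in the definition of $N_k$. The constants and the $o(1)$ terms then depend on $G$ only through a bound on its Lipschitz constant.*

*Proof.* Part 1 follows from (5). Part 2 follows from (6) and $p_K=\mathcal Aw_K+e_K$. The summand $1$ was used only to bound the noise and $G(0)$. The family of functions in Step 4 remains bounded and equi-Lipschitz as $G$ varies as in part 3. ∎

## B. Proofs of Theorem 4.1 and Corollary 4.2

Theorem 3.1 and Lemma A.1 can be restarted at any index $j$, because $(z_{j-1},z_j)$ is independent of the later noise.

**Lemma B.1.** *Let $\sigma\ge0$ and let Assumption 3.4 hold. There is $C_1$ such that, for all small $\alpha$ and all initial states, $\sup_kN_k\le C_1N_0$ and $\limsup_kN_k\le C_1$.*

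*Proof.* Itô's formula gives $\|u(t)\|\le e^{-ct}\|u(0)\|+C$. Choose $t_*$ with $C_0e^{-ct_*/2}\le1/4$. For small $\alpha$, Theorem 3.1 and Lemma A.1(2) give $N_{j+K}\le C'+N_j/2$. Iterate this, and use Lemma A.1(1) between multiples of $K$. ∎

**Proof of Theorem 4.1.** The drift of (Averaged HB) commutes with $\mathbb T$, and its noise is isotropic. By uniqueness, $\pi$ is $\mathbb T$-invariant.

We use the inequality $W_2^2(\mu,\nu)\le2\int|z|^2\,d|\mu-\nu|$ (Villani, 2009, Theorem 6.15). Together with Proposition 2.1, it gives
$$W_2(\mathrm{Law}(u(t)),\pi)\le Ce^{-c't/2}(1+\|u(0)\|).$$
Given $\epsilon>0$, choose $t_*$ so that $Ce^{-c't/2}\le\epsilon$ for $t\ge t_*/2$. By Theorem 3.1 and the invariance of $\pi$, for small $\alpha$ and all $j$,
$$W_2(\mathrm{Law}(z_{j+K}),\pi)\le2\epsilon N_j .$$
By Lemma B.1, the limit superior is at most $2\epsilon C_1$ for every $z_0$. This proves the first claim. The claim about slopes follows from
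$$\big|\,\|\nabla f(z_k)\|-\pi(S)^{1/2}\big|\le C\,W_2(\mathrm{Law}(z_k),\pi)+C\alpha N_k .$$

Now add Assumption 3.2. Then $\langle\nabla\mathcal L_\lambda,z\rangle\ge c|z|^2-C$, so $\varrho=e^{-\mathcal L_\lambda/T}$ has Gaussian tails. By Proposition 3.3,
$$\operatorname{div}\big(\varrho(-\nabla\mathcal L_\lambda-\Omega)\big)=T\Delta\varrho-\operatorname{div}(\varrho\,\Omega)=T\Delta\varrho .$$
Proposition 2.1 gives (2). ∎

**Proof of Corollary 4.2.** The Gaussian tails are locally uniform in $\tau$, so we may differentiate (2) under the integral. This gives the variance formula. The variance is positive because $\pi$ has a positive density and $S$ is not constant. Assumption 3.4 holds throughout $[\tau,\tau']$, so $\pi(S)$ is strictly increasing there. Theorem 4.1 transfers the strict inequality to the iterates. ∎

## C. Proofs of Theorems 4.3, 4.4 and 4.5

Let $\sigma=0$, and let $\varphi_t$ be the flow of (Averaged HB). A *trap* is a closed $\mathbb T$-invariant set $V$ such that $\varphi_t(V)\subset\operatorname{int}V$ for all $t>0$. Unless stated otherwise, $K$ corresponds to $t_*=1$.

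**Lemma C.1.** *Let $V$ be a trap and let $\Lambda\ge1$. The following holds for all small $\alpha$: if $z_j\in V$ and $N_k\le\Lambda$ for all $k\ge j$, then $z_k\in V$ for all $k\ge j+K/2$.*

*Consequently, suppose Assumption 3.4 holds and $\varphi_t(z_0)$ enters $\operatorname{int}V$. Then for small $\alpha$, $z_k\in V$ for all large $k$.*

*Proof.* The set $\{\varphi_t(z):z\in V,\ |z|\le\Lambda,\ 1/3\le t\le1\}$ is a compact $\mathbb T$-invariant subset of $\operatorname{int}V$. For small $\alpha$, Theorem 3.1 therefore gives $z_{j+k}\in V$ whenever $K/2\le k\le K$. Every integer at least $K/2$ is a sum of integers in $[K/2,K]$, so induction proves the first claim.

For the second, Theorem 3.1 puts some iterate in $V$, and Lemma B.1 allows $\Lambda=C_1N_0$. ∎

**Proof of Theorem 4.3.** By Proposition 3.3, $\frac d{dt}\mathcal L_\lambda=-|\nabla\mathcal L_\lambda|^2$ along the flow. Hence $\{\mathcal L_\lambda\le l\}$ is a trap for every regular value $l$.

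*Part 1.* Fix $\epsilon>0$, put $\Lambda=C_1+1$, and let
$$X=\{z:|z|\le\Lambda,\ \operatorname{dist}(z,\operatorname{Crit}\mathcal L_\lambda)\ge\epsilon\}.$$
By compactness, there is $\gamma>0$ such that $\mathcal L_\lambda(\varphi_tz)\le\mathcal L_\lambda(z)-3\gamma$ for all $z\in X$ and $t\ge1/2$. By Sard's theorem, there is a finite set $Y$ of regular values that meets every interval of length $\gamma$ contained in $\mathcal L_\lambda(\{|z|\le\Lambda\})$. Take $\alpha$ small enough for Lemma C.1 to apply to all the corresponding traps. None of these choices depends on $z_0$.

By Lemma B.1, each trajectory satisfies $N_k\le\Lambda$ from some time on. Suppose $z_j\in X$ after that time. For small $\alpha$, Theorem 3.1 gives $\mathcal L_\lambda(z_{j+K})\le\mathcal L_\lambda(z_j)-2\gamma$. So there is $l\in Y$ with
$$\mathcal L_\lambda(z_{j+K})\le l<\mathcal L_\lambda(z_j).$$
By Lemma C.1, $\mathcal L_\lambda(z_k)\le l$ for all $k\ge j+2K$. Each $l\in Y$ can therefore serve only finitely many indices $j$. Since $Y$ is finite, the trajectory visits $X$ finitely often.

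*Part 2.* Choose a compact $\mathbb T$-invariant neighborhood $V_0$ of $\mathbb Tz_*$ inside an open set on which $z_*$ minimizes $\mathcal L_\lambda$ and which contains no other critical orbit. Then $\mathcal L_\lambda>\mathcal L_\lambda(z_*)$ on $V_0\setminus\mathbb Tz_*$. For small $\epsilon$, the sets
$$V_0\cap\{\mathcal L_\lambda\le\mathcal L_\lambda(z_*)+\epsilon\}$$
lie in $\operatorname{int}V_0$, are traps, and shrink to $\mathbb Tz_*$. Within them the flow approaches $\mathbb Tz_*$, the only critical orbit there. Now apply Lemma C.1, and note that $S$ is constant on the orbit.

*Part 3.* Let $H=\nabla^2\mathcal L_\lambda(z(\lambda))\succeq0$. Differentiating $\nabla\mathcal L_\lambda(z(\lambda))=0$ gives $Hz'=-\nabla S$. Hence
$$\frac{dS}{d\lambda}=\langle\nabla S,z'\rangle=-z'^\top Hz'.$$
If this vanishes, then $Hz'=0$. So $\nabla S=0$, which means $S=0$. ∎

**Proof of Theorem 4.4.** With coefficient $\mu$, the radius $r=|u|$ solves
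$$\dot r=r\big(\kappa(r)-2\mu A^2\big),\qquad \kappa(|u|)=-\frac{\langle\bar G(u),u\rangle}{|u|^2}.$$
Let $r_\mu(t)$ be the solution started at $|z_0|$, and fix $\mu\in(\lambda',\lambda)$. By comparison, $r_\lambda\le r_\mu\le r_{\lambda'}$. All three solutions are bounded and monotone. Let $r_*=\lim_{t\to\infty} r_\mu(t)$.

Suppose $r_*>0$. Then $\kappa(r_*)=2\mu A^2$. At radius $r_*$, the $\lambda$-flow points strictly inward and the $\lambda'$-flow points strictly outward. So $\{|z|\le r_*\}$ is a trap for the first flow and $\{|z|\ge r_*\}$ is a trap for the second. Neither flow can converge to radius $r_*$, so by comparison each enters the interior of its trap. By Lemma C.1, the number $A^2r_*^2$ lies between the two sides of the claimed inequality.

Suppose $r_*=0$. Then $r_\lambda$ decreases strictly to zero. Every small disc is thus a trap that the $\lambda$-flow enters, and the left side of the inequality is zero. ∎

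**Proof of Theorem 4.5.** Since $\mathcal A$ is invertible, $\int R\,dR=0$. Hence $\bar G(0)=0$, and $\lambda_*$ is finite because $\bar G$ is Lipschitz. For $\lambda>\lambda_*$,
$$\langle\bar G(z),z\rangle+2\lambda S(z)\ge2(\lambda-\lambda_*)S(z)\ge2c|z|^2$$
for some $c>0$.

For small $\alpha$, the map $z\mapsto\alpha\mathcal A^{-1}G(z)$ is a contraction. So $f$ has a unique stationary point $z^\alpha=O(\alpha)$. Translating it to the origin replaces $G$ by $G^\alpha(u)=G(z^\alpha+u)-G(z^\alpha)$. We have
$$\sup_{u\neq0}\frac{|G^\alpha(u)-G(u)+G(0)|}{|u|}\to0 .$$
For $|u|\ge1$ this follows from the Lipschitz bound, and for $|u|\le1$ from local uniform continuity of $\nabla G$. The constant $G(0)$ has zero orbit average. So for small $\alpha$, the averaged flow of the translated game satisfies $|u(t)|\le e^{-ct}|u(0)|$.

Choose $t_*$ with $C_0e^{-ct_*/2}\le1/4$ and apply Lemma A.1(3). For small $\alpha$, the quantity $|z_k-z^\alpha|+|p_k|$ at least halves every $K$ steps. This gives linear convergence.

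If $n=m=1$ and $\lambda<\lambda_*$, the flow points strictly outward on some circle. The closed exterior of that circle is a trap. By Lemma C.1, a trajectory started outside the circle does not converge to $z^\alpha$, the only possible limit. ∎

## D. Proof of Theorem 5.1

Since $\sqrt2$ is irrational, $\mathbb T$ consists of all independent rotations of the planes $(x_1,y_1)$ and $(x_2,y_2)$. Put $I_j=x_j^2+y_j^2$, so that $S=I_1+2I_2$.

**Step 1: Prescribing the amplitude dynamics.** Let $\psi_1,\psi_2$ be smooth on $[0,\infty)^2$. Define

$$\gamma_1=2\int_0^1t\,\psi_1(tI_1,I_2)\,dt,\qquad\gamma_2=2\int_0^1t\,\psi_2(I_1,tI_2)\,dt,\qquad g=\frac12\sum_{j=1}^2(x_j^2-y_j^2)\gamma_j .$$

Writing $\partial_j=\partial/\partial I_j$, we have $\partial_j(I_j^2\gamma_j)=2I_j\psi_j$ and

$$x_j\partial_{x_j}g-y_j\partial_{y_j}g=I_j\gamma_j+(x_j^2-y_j^2)\sum_l(x_l^2-y_l^2)\,\partial_j\gamma_l .$$

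The $\mathbb T$-average of the right side is $I_j\gamma_j+\frac12I_j^2\partial_j\gamma_j=I_j\psi_j$. The noiseless averaged flow therefore satisfies

$$\dot I_j=I_j\Gamma_j,\qquad\Gamma_j=-2\psi_j-4j\lambda\qquad(j=1,2).$$

**Step 2: The game.** Choose a bounded smooth $E:\mathbb R\to\mathbb R$ such that
$$e^{E(\lambda)}\big(e^{-\lambda}+2e^{-2\lambda}\big)=F(\lambda)\qquad(\lambda\in J).$$
Fix $L>\sup|E|+2\max_{\lambda\in J}|\lambda|$. Let $\vartheta$ be smooth and nondecreasing, equal to the identity on $[-L,L]$, and constant on each side of $[-L-1,L+1]$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[-L,L]^2$. With $q_j=\log I_j$, set

$$\psi_j=2\vartheta(q_j)-2\chi(q)E(q_1-q_2).$$

These functions extend smoothly to the axes, because $\chi$ vanishes near the axes and $\vartheta(\log I_j)$ is constant for small $I_j$.

For large $I_1$, we have $\gamma_1=c_0+c_1(I_2)/I_1^2$, with $c_1$ smooth and eventually constant. For large $I_2$, the function $\gamma_1$ does not depend on $I_2$. The symmetric statements hold for $\gamma_2$. Hence $g$ has bounded Hessian.

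The growth rates are
$$\Gamma_j=-4\vartheta(q_j)+4\chi(q)E(q_1-q_2)-4j\lambda .$$
They are bounded and continuous on $[0,\infty)^2$. By the choice of $L$, there is $c>0$ such that $\Gamma_j\le-c$ for $q_j\ge L$ and $\Gamma_j\ge c$ for $q_j\le-L$. Since
$$\langle\bar G,z\rangle+2\lambda S=-\tfrac12\sum_jI_j\Gamma_j,$$
Assumption 3.4 holds.

**Step 3: Exact gradients.** Suppose $I_1I_2\ne0$ initially, which holds for almost every $z_0$. Since $\dot q_j=\Gamma_j$, the flow enters $[-L,L]^2$ and stays there. In this box, $P=q_1-q_2$ satisfies
$$\dot P=4(\lambda-P),\qquad\dot q_j=-4\big(q_j-E(P)+j\lambda\big).$$
Hence $P\to\lambda$ and $q_j\to E(\lambda)-j\lambda$. The flow converges to a torus on which $S=F(\lambda)$.

Let $C$ exceed the Lipschitz constant of $E$ near $\lambda$. For small $\epsilon$, the sets
$$\{|P-\lambda|\le\epsilon,\ |q_1-E(\lambda)+\lambda|\le C\epsilon\}$$
are traps, and they shrink to this torus. Lemma C.1 proves part 1.

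**Step 4: Weak noise.** Let $\pi_T$ be the invariant law at temperature $T\le1$. Itô's formula for $|u|^4$ and Assumption 3.4 bound its fourth moment uniformly in $T$. Let $\nu$ be a weak limit point as $T\to0$. It is invariant for the noiseless flow, since the noisy solutions converge to the noiseless ones on bounded time intervals. We show that $\nu$ gives no mass to the axes.

Apply stationarity to $\log(I_j+\epsilon)$, which has bounded gradient and bounded generator:

$$\int\frac{I_j\Gamma_j}{I_j+\epsilon}\,d\pi_T=-T\int\frac{4\epsilon}{(I_j+\epsilon)^2}\,d\pi_T. \tag{9}$$

First let $\epsilon\to0$ in (9), using that $\pi_T$ has a density, and then let $T\to0$. This gives
$$\int\Gamma_j\,d\nu\le0 .$$
Taking the limits in the opposite order gives
$$\int_{\{I_j>0\}}\Gamma_j\,d\nu=0 .$$
Since $\Gamma_j\ge c$ on $\{I_j=0\}$, it follows that $\nu(I_j=0)=0$ for $j=1,2$.

By Step 3, $\nu$-almost every trajectory converges to the torus on which $S=F(\lambda)$. Being invariant, $\nu$ is supported on that torus. The uniform fourth moment then gives $\pi_T(S)\to F(\lambda)$, which proves part 2. ∎
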